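\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Undecidability of Storage Allocation in Distributed Storage Systems with Exact Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When storage nodes have different costs, it can pay to give them different amounts of data. Under functional repair, the feasible allocations are described by min-cut constraints. We show that under exact repair no algorithm can decide whether a given rational allocation is feasible. This holds in the standard regenerating-code model with $k=d=n-1$ and the same bandwidth on every link, so that the node sizes are the only asymmetry. The number of nodes is part of the input, nonlinear codes are allowed, and feasibility is taken in the limit of large files. For equal node sizes, the same model is known to be solved by layered parity codes. We also construct a feasible allocation that linear codes cannot approach over any finite field. Hence, for each finite field, there are storage costs for which linear codes over that field are strictly suboptimal.
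\end{abstract}

\section{Introduction}
A distributed storage system keeps a file on $n$ nodes so that any $k$ of them can recover it. A lost node is rebuilt by downloading $\beta$ units from each of $d$ helpers. Dimakis et al.~\cite{DGWWR} found the tradeoff between storage and repair-bandwidth for {\em functional repair}, in which the new node may differ from the lost one. Yu, Shum and Sung~\cite{YSS} gave the nodes different storage costs and asked how much each node should store. For two types of nodes they described the feasible allocations by min-cut constraints, which makes the cost minimization a linear program, and they noted that the method extends to general costs. Ernvall et al.~\cite{EEHP} bounded the capacity when the bandwidths are unequal as well.

The allocation question is just as natural for {\em exact repair}, in which the lost content itself is restored. The min-cut constraints are then insufficient~\cite{Tian14}. Nevertheless, the case of equal node sizes with $k=d=n-1$ has a simple answer. The layered codes of~\cite{layered}, which place single parity checks on subsets of the nodes, are optimal among linear codes~\cite{PK,Duursma}. Tian~\cite{Tian26} recently proved that they are optimal among all codes. The linear tradeoff for equal sizes and general $(n,k,d)$ is given in~\cite{linear27}. One might therefore expect the exact-repair allocation problem to be a linear program over layered codes.

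Problems with an arbitrary topology are known to behave differently. Linear codes do not suffice for network coding~\cite{DFZ} or index coding~\cite{LS}. The solvability of a network is undecidable~\cite{Li}, and so is membership in the entropy region~\cite{KY} and in its closure~\cite{Yashfe}. Those results write a combinatorial structure into the pattern of links, demands or dependences. The model of~\cite{YSS} has no such pattern, since every node helps every other node with the same bandwidth.

In this paper we show that the node sizes alone can carry this structure. For $k=d=n-1$, with $n$ part of the input, we prove that the feasibility of a rational allocation under exact repair is undecidable (Theorem~\ref{thm:main}). We also find a feasible allocation that linear codes cannot approach (Theorem~\ref{thm:linear}), so layered codes do not always minimize the storage cost. The main step is a construction that replaces the link constraints of a network by a choice of node sizes (Theorem~\ref{thm:emulate}). Our examples use many nodes and many different sizes.

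Section~\ref{sec:form} gives the model and the tools. Section~\ref{sec:constraints} proves a weighted outer bound and describes the codes that meet it. Section~\ref{sec:emulate} contains the construction. Section~\ref{sec:region} applies it to the feasible region and the storage cost, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}
Throughout, $k=d=n-1$. In a {\em code}, node $i$ stores a function $W_i$ of a uniformly distributed file, and the nodes together determine the file. To repair node $j$, each node $i\ne j$ sends a function $S_{ij}$ of $W_i$, and these messages determine $W_j$. Any $n-1$ nodes then recover the file. We write $W_A=(W_i)_{i\in A}$, $S_{A\to j}=(S_{ij})_{i\in A}$, and $W_{-A}$ for the contents of all nodes outside $A$.

Given $M$ and $\beta$, an allocation $\balpha=(\alpha_1,\ldots,\alpha_n)$ is {\em feasible} if for every $\eta>0$ there are a code and a scale $L>0$ such that the file has at least $(M-\eta)L$ bits, node $i$ at most $(\alpha_i+\eta)L$ bits, and each message at most $(\beta+\eta)L$ bits. Sizes are logarithms of alphabet sizes. The feasible region is closed and convex, and the storage cost $\sum_iC_i\alpha_i$ is to be minimized over it.

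As an auxiliary object we use a {\em network} $\cN$. It has nodes $G=\{1,\ldots,m\}$, node sizes $\alpha'_a$, link capacities $\beta'_{ab}=\beta'_{ba}\geq0$ and file size $M'$. Its feasibility is defined in the same way. Its {\em redundancy} is $R=\sum_a\alpha'_a-M'$.

A {\em limit code} is a sequence of finite random variables $(W_i,S_{ij})$, with scales $L$, such that every term satisfies the repair conditions and all joint entropies divided by $L$ converge. The distributions need not be uniform. We use $H$ and $I$ for the limits and pass to subsequences freely. In a limit code, ``function of'' and ``independent'' mean that the corresponding limit is zero. Two variables are {\em equivalent} if each is a function of the other. A limit code is {\em linear} if every term consists of linear functions of a uniform vector over a finite field, which may vary with the term. We use three operations.
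\begin{enumerate}
\item {\em Copying}~\cite{ZY}. Given $X$ and $Y$, adjoin $X'$ such that $(X',Y)$ is distributed as $(X,Y)$ and $X'$ is independent of everything else given $Y$. We call $X'$ a copy of $X$ over $Y$.
\item {\em The Ahlswede--K\"orner (AK) lemma} (\cite[Lemma~5]{MMRV}, \cite[Lemma~2]{Kaced}). Given $X_1,\ldots,X_s$ and side information $Y$, replace each term by enough independent repetitions. One can then adjoin a function $Z$ of $(X_1,\ldots,X_s)$ with $H(X_A|Z)=H(X_A|Y)$ for all $A$. Thus $H(Z)=I(X_1,\ldots,X_s;Y)$ and $I(X_A;Z)=I(X_A;Y)$.
\item {\em Conditioning.} The entropies conditioned on a variable $Q$ are those of a limit code. To see this, take independent samples of the conditional distributions, in proportion to the probabilities of the values of $Q$.
\end{enumerate}
All three preserve linearity. In the linear case of the second, $Z$ is the intersection of the spans of $(X_1,\ldots,X_s)$ and $Y$. The next lemma is a form of the double Markov property; compare~\cite{MMRV}.

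\begin{lemma}\label{lem:common}
Let $S_1,\ldots,S_s$ be functions of $X$ with $I(X;Y|S_i)=0$ for each $i$. One can adjoin a variable $Z$ that is a function of each $S_i$ and satisfies $I(X;Y|Z)=0$.
\end{lemma}
\begin{IEEEproof}
Let $Z_0$ be constant. Obtain $Z_{t+1}$ from the AK lemma for $X,S_1,\ldots,S_s$ with side information $(Y,Z_t)$. If $Z_t$ is a function of $S_i$, then $I(S_i;Z_{t+1})=I(X;Y,Z_t)=H(Z_{t+1})$, so $Z_{t+1}$ is one too. Also $H(Z_{t+1})=H(Z_t)+I(X;Y|Z_t)\le H(X)$. Hence $I(X;Y|Z_t)\to0$, and a diagonal sequence gives $Z$.
\end{IEEEproof}

A limit code on $G$ is compared with $\cN$ through its {\em excess} $\varepsilon$ and its {\em unused bandwidth} $s$:
\begin{align*}
\varepsilon&=\sum_a(H(W_a)-\alpha'_a)_++\sum_{a\ne b}(H(S_{ab})-\beta'_{ab})_++(M'-H(W_G))_+,\\
s&=\sum_{a\ne b}(\beta'_{ab}-H(S_{ab}))_+ .
\end{align*}

\section{Weighted Repair Constraints}\label{sec:constraints}
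Split the nodes into $E=\{1,\ldots,e\}$ and a remainder $G$, and put $O=W_G$. Give each $i\in E$ a positive integer weight $c_i$, and let $c(B)=\sum_{i\in B}c_i$. The total correlation
\[T(X_1,\ldots,X_s)=\sum_iH(X_i)-H(X_1,\ldots,X_s)\]
does not increase when each argument is passed through its own channel. For $B\subseteq E$ let
\[\tau(B)=\sum_{i\in B}H(W_i)-H(W_B|O),\]
the total correlation of $O$ and the $W_i$, $i\in B$.

\begin{theorem}\label{thm:bound}
For every integer $r\ge2$, every limit code satisfies
\begin{equation}\label{eq:bound}
r(r-1)H(W_E|O)\le\sum_{i\in E}(r-c_i)(r-1-c_i)H(W_i)+2\sum_{1\le i<j\le e}c_ic_jH(S_{ij}).
\end{equation}
\end{theorem}

For a unit parity check on a set $B$, the two sides differ by $(c(B)-r)(c(B)-r+1)$. Thus \eqref{eq:bound} is an entropy version of the hypermetric inequalities~\cite{DL}. The case of unit weights is Tian's bound~\cite{Tian26}. We use his conditional copies and Duursma's ordered repair bound~\cite{Duursma}, and add a delay of $c_i$ at node $i$.

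\begin{IEEEproof}
It suffices to treat one term of the sequence. At each time $t=0,1,\ldots$ we observe the $W_i$, $i\in E$, through independent channels with outputs $Y_i^t$. Put
\[U_i^t=(Y_1^t,\ldots,Y_{i-1}^t,W_{i+1},\ldots,W_e,O).\]
For $t<c_i$ the output $Y_i^t$ is constant. The later channels are defined recursively, by requiring that $(W_i,Y_i^{t+c_i})$ be distributed as $(W_i,(U_i^t,Y_i^t))$.

Let $h_i(t)=H(W_i|Y_i^t)$ and $v_{ij}(t)=H(S_{ij}|Y_i^t)$. By the chain rule,
\begin{align}
P(t)\triangleq\tau(E)-T(Y_1^t,\ldots,Y_e^t,O)&=\sum_ih_i(t)-H(W_E|Y_1^t,\ldots,Y_e^t,O)\notag\\
&=\sum_i\,[h_i(t)-h_i(t+c_i)],\label{eq:P}
\end{align}
and $0\le P(t)\le\tau(E)$. Fix $j$ and let $S=(S_{ij})_{i<j}$. Repair gives $H(W_j|U_j^t)=H(S|U_j^t)-H(S|U_j^t,W_j)$. Expanding the last term in decreasing order of $i$ gives
\[H(S|U_j^t,W_j)\ge\sum_{i<j}H(S_{ij}|U_i^t,Y_i^t)=\sum_{i<j}v_{ij}(t+c_i).\]
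Therefore
\begin{equation}\label{eq:step}
h_j(t+c_j)+I_j(t)+J_j(t)\le\sum_{i<j}[v_{ij}(t)-v_{ij}(t+c_i)],
\end{equation}
where $I_j(t)=I(W_j;Y_j^t|U_j^t)$ and $J_j(t)=\sum_{i<j}v_{ij}(t)-H(S|U_j^t)$ are nonnegative. Summing over $t$ shows that
\[D_j\triangleq\sum_{i<j}c_iH(S_{ij})-\sum_{t\ge0}h_j(t+c_j)\ \ge\ \sum_{t\ge0}[I_j(t)+J_j(t)].\]
In particular $h_j$ is summable. Since $h_j(t+c_j)\le h_j(t)$, also $th_j(t)\to0$. Multiply \eqref{eq:P} by $2(t-r+1)$ and sum by parts. The right side of \eqref{eq:bound} minus the left side then equals
\begin{equation}\label{eq:slack}
2\sum_{t\le r-2}(r-1-t)(\tau(E)-P(t))+2\sum_{t\ge r}(t-r+1)P(t)+2\sum_jc_jD_j,
\end{equation}
and every term is nonnegative.
\end{IEEEproof}

We next show that equality forces the nodes of $E$ into a layered form, even for nonlinear codes.

\begin{theorem}\label{thm:layers}
Let $2\le c_i\le r-2$, and suppose that a limit code meets \eqref{eq:bound} with equality for every ordering of $E$. Then there is a family $\cB$ of sets of weight $r-1$ or $r$, and one can adjoin tuples $Z_B=(Z_{B,i})_{i\in B}$ for $B\in\cB$, with $H(Z_{B,i})=\tau(B)>0$, such that:
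\begin{enumerate}
\item[(a)] $W_i$ is equivalent to $(Z_{B,i})_{B\ni i}$, $H(W_i)=\sum_{B\ni i}\tau(B)$, and $H(S_{ij})=\sum_{B\ni i,j}\tau(B)$, for distinct $i,j\in E$.
\item[(b)] Each entry of $Z_B$ is a function of $O$ and the other entries. If any one entry is deleted from each $Z_B$, the remaining entries and $O$ are mutually independent.
\item[(c)] If the $W_a$, $a\in G$, are independent, then $I(W_a;Z_B,W_{G\setminus a}|S_{ai})=0$ for $a\in G$ and $i\in B$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
All terms of \eqref{eq:slack} vanish in the limit. So for every ordering,
\begin{equation}\label{eq:tight}
T(Y_1^t,\ldots,Y_e^t,O)=0\ \ (t\le r-2),\qquad h_j(r)=0,\qquad I_j(t)=J_j(t)=0 .
\end{equation}
For $t\ge c_1$ the output $Y_1^t$ determines $W_1$, so $h_2(t+c_2)=0$. For $t<c_1$ we have $h_2(t+c_2)\le H(S_{12}|W_{-\{1,2\}})$. Since $D_2=0$ for every ordering,
\begin{equation}\label{eq:indep}
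I(S_{ij};W_{-\{i,j\}})=0\qquad(i\ne j\in E).
\end{equation}
By the chain rule, $S_{E\setminus B\to j}$ is then independent of $(W_{B\setminus j},O)$ whenever $j\in B\subseteq E$. Hence
\begin{equation}\label{eq:markov}
I(W_j;W_{B\setminus j},O\,|\,S_{(B\setminus j)\cup G\to j})=0 .
\end{equation}

{\em Step 1: $\tau(B)=0$ if $c(B)\le r-2$.} Put $B$ last in the ordering, and let
\[\Phi_j(t)=T(Y_1^t,\ldots,Y_j^t,W_{j+1},\ldots,W_e,O).\]
Since $I_j(t+c_j)=0$, we have $I(Y_j^{t+c_j};U_j^{t+c_j})=I(Y_j^{t+c_j};W_j)\ge I(W_j;U_j^t)$.

Moreover each channel $Y_i^t$ is a degraded version of $Y_i^{t+1}$. This follows by induction on $t$, because $(U_i^{t-c_i},Y_i^{t-c_i})$ can be simulated from the same tuple one step later. So the total correlation of the components of $U_j^t$ is nondecreasing in $t$. Together these facts give $\Phi_j(t+c_j)\ge\Phi_{j-1}(t)$. Thus $\tau(B)=\Phi_{e-|B|}(0)\le\Phi_e(c(B))=0$.

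{\em Step 2: minimal dependent sets.} Let $\cB$ consist of the minimal sets with $\tau(B)>0$. Fix $B\in\cB$ and put it last. For $j\in B$ let $X_j=(W_{B\setminus j},O)$, so that $I(W_j;X_j)=\tau(B)$, and let $t_j=r-\sum_{l>j}c_l$. We prove by downward induction that
\begin{equation}\label{eq:suff}
I(W_j;X_j|Y_j^{t_j})=0\qquad(j\in B).
\end{equation}
For $j=e$ this follows from $h_e(r)=0$. Note that \eqref{eq:suff} forces $t_j\ge c_j$, since otherwise $Y_j^{t_j}$ is constant.

Assume \eqref{eq:suff} for $j$, and let $i=j-1\in B$ and $t=t_i=t_j-c_j$. Let $\Xi$ consist of $\ell$ conditionally independent copies of $X_j$ over $W_j$. By \eqref{eq:suff} and the definition of $Y_j^{t+c_j}$, each copy is independent of $W_j$ given $(U_j^t,Y_j^t)$. Hence so is $\Xi$, and $I_j(t)=0$ gives $I(W_j;\Xi|U_j^t)=0$.

Put $D=(W_{B\setminus\{i,j\}},O)$, and let $S^*$ be the messages sent to $j$ by the nodes in $D$. From $J_j(t)=0$ we get $I(S_{ij};U_j^t,S^*|Y_i^t)=0$. Using \eqref{eq:markov} for the first inequality,
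\[I(W_i;\Xi|Y_i^t,D)\le I(S_{ij};\Xi|Y_i^t,S^*)\le I(S_{ij};U_j^t,S^*|Y_i^t)+I(W_j;\Xi|U_j^t)=0 .\]
Consequently $I(W_i;W_j|Y_i^t,D)\le I(X_j;W_j|\Xi)\le H(W_j)/\ell$. The last bound holds because successive copies add nonincreasing amounts of information about $W_j$. Let $\ell\to\infty$. Since $I(W_i;D)=0$ by minimality, \eqref{eq:suff} follows for $i$.

For the first node $i$ of $B$, the inequality $t_i\ge c_i$ says that $c(B)\le r$. By Step~1, $t_i-c_i\in\{0,1\}$. All outputs are constant at these two times, so $Y_i^{t_i}$ is a single copy $X_i'$ of $X_i$ over $W_i$. Any node of $B$ can be placed first. Hence $I(W_i;X_i|X_i')=0$, and so $I(X_i;X_i')=\tau(B)$, for all $i\in B$.

{\em Step 3: the symbols.} Apply the AK lemma to $W_i$, $X_i$ and the $S_{ij}$, $j\in B\setminus i$, with side information $X_i'$. Call the result $Z_{B,i}$. Its entropy is $\tau(B)$, and it is a function of $W_i$ and of $X_i$. It is also a function of each $S_{ij}$, $j\in B\setminus i$, because \eqref{eq:markov} gives
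\[\tau(B)=I(W_j;S_{ij}|S^*)\le I(S_{ij};X_i)=I(S_{ij};Z_{B,i}).\]
Since $I(W_i;X_i|Z_{B,i})=0$, replacing the $W_i$ by the $Z_{B,i}$ one at a time preserves the total correlation $\tau(B)$. So $Z_{B,i}$ is a function of $O$ and the other entries of $Z_B$.

By \eqref{eq:markov}, $Z_{B,i}$ is a function of $(W_{B\setminus i},S_{G\to i})$. Under the assumption of (c), $(W_{B\setminus i},W_{G\setminus a})$ is independent of $W_a$. This proves (c).

We record one more fact. For $A\subseteq E\setminus i$,
\begin{equation}\label{eq:split}
W_{-(A\cup i)}\text{ and the }Z_{B,i}\text{ with }B\cap A\ne\emptyset\text{ are mutually independent.}
\end{equation}
Indeed, any subfamily with at least two members is separated by some $j$ into two nonempty parts, one a function of $S_{ij}$ and the other a function of $W_{-\{i,j\}}$. Now use \eqref{eq:indep} and induction.

{\em Step 4: nothing else is stored.} Condition on $Z=(Z_B)_{B\in\cB}$. By \eqref{eq:split}, $H(W_i)$ drops by at least $\sum_{B\ni i}\tau(B)$, and $H(S_{ij})$ drops by at least $\sum_{B\ni i,j}\tau(B)$. The entropy $H(W_E|O)$ drops by $H(Z|O)\le\sum_B(|B|-1)\tau(B)$. All sets in $\cB$ have weight $r-1$ or $r$, so these three amounts cancel in \eqref{eq:bound}. The conditioned code also obeys \eqref{eq:bound}. Hence the three estimates are equalities, and the conditioned code is again tight. The equality for $H(Z|O)$ completes (b).

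Let $\tau'$ refer to the conditioned code, and suppose that $\tau'(E)>0$. By Steps~1 and~2, $\tau'(B)>0$ for some $B$ of weight $r-1$ or $r$. No member of $\cB$ is a proper subset of $B$. List $E\setminus B$ in any order, and apply \eqref{eq:split} to each node with $A$ the set of its predecessors. The chain rule gives
\[H(Z|W_B,O)\ge\sum_{B'\in\cB,\,B'\ne B}(|B'\setminus B|-1)\tau(B').\]
It follows that $I(Z;W_B|O)\le\sum_{i\in B}I(Z;W_i)-\tau(B)$, which says that $\tau'(B)\le0$. This contradiction shows that $\tau'(E)=0$. Each $W_i$ is a function of the other nodes, so $H(W_i|Z)=0$, and (a) follows.
\end{IEEEproof}

\section{Emulation of Link Constraints by Storage Allocation}\label{sec:emulate}
Let $\cN$ be a rational network with $m\ge2$ and $R>0$. We scale it so that $R$, all $\alpha'_a$ and all $\beta'_{ab}$ are less than~$1$.

\begin{theorem}\label{thm:emulate}
From $\cN$ and an integer $K\ge1$ one can compute $n$ and rational $\balpha$ and $M$ with the following properties for $\beta=1$.
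\begin{enumerate}
\item[(i)] If $\cN$ is feasible with linear codes over a field $\FF$, so is $\balpha$. If $\cN$ is a disjoint union of two networks, each feasible with linear codes over some field, then $\balpha$ is feasible.
\item[(ii)] If $\balpha$ is feasible, then some limit code on $G$ satisfies $K\varepsilon\le s$. If $\balpha$ is feasible with linear codes, this limit code can be taken linear.
\end{enumerate}
\end{theorem}

The idea is to add a set $E$ of nodes whose sizes make \eqref{eq:bound} tight, so that they must hold parity checks. The nodes of $G$ are made so large that they can be repaired only by joining particular checks. One of these checks contains both $a$ and $b$ and consumes $1-\beta'_{ab}$ of the link between them. The proof occupies the rest of this section.

\subsection{The allocation}
We define subsets $B$ of $E$, called {\em blocks}. Each has a mass $p_B$, and each $a\in G$ has a share $x_a^*(B)$ in it. They will satisfy
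\begin{equation}\label{eq:design}
\sum_{B\ni i,j}p_B=1,\qquad\sum_{B\ni i}x_a^*(B)=1\qquad(i\ne j\in E,\ a\in G).
\end{equation}
The system has node set $E\cup G$, and
\begin{equation}\label{eq:alloc}
\alpha_i=\sum_{B\ni i}p_B,\qquad\alpha_a=\sum_Bx_a^*(B),\qquad M=\sum_B(|B|-1)p_B+\sum_a\alpha_a .
\end{equation}
Shares that are not specified below are zero.

{\em Light blocks.} Let $q=8m^2+4m^4K$. The family $\Omega_0$ consists of a block $\omega_0$ and blocks $\omega_{ab}$ for $a<b$. Each has $q$ {\em marked} nodes of its own. Set
\[p_{\omega_0}=R,\qquad x_a^*(\omega_0)=\alpha'_a,\qquad p_{\omega_{ab}}=x_a^*(\omega_{ab})=x_b^*(\omega_{ab})=1-\beta'_{ab}.\]
Add $N_0$ unmarked nodes. The marked and unmarked nodes form the {\em pool}. A {\em home block} of $a$ is a set of $q-a$ pool nodes of which at most one is marked. In such a block $\omega$ we set $x_a^*(\omega)=p_\omega$.

For each $a$ and each marked node $j$, spread mass evenly over the home blocks of $a$ through $j$, until the shares of $a$ at $j$ add up to~$1$. This puts $O(1/N_0)$ on each unmarked node. Raise that amount to $1$ by spreading mass evenly over the home blocks of $a$ with no marked node.

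Finally, insert one new {\em private} node into each block defined so far. These blocks are called {\em light} and form the family $\Omega$. Pool nodes and private nodes are called {\em special}. For large $N_0$, all masses are positive and each pair of special nodes is covered by mass at most~$1$.

{\em Weights.} Give the pool nodes real weights near $1/(q+1)$, and give each private node the weight that brings its block to total~$1$. All weights lie in $(0,1/3)$. A set whose weight is $1$ identically in the pool weights has exactly one private node, and must be the block of that node. So for a generic choice the light blocks are the only sets of special nodes of weight~$1$. Make such a choice with a common prime denominator $\ell>5$.

Choose an integer $\Lambda>3|\Omega|^2$ such that $r=\Lambda\ell+1$ is divisible by $30$, and multiply the weights by $r-1$. The resulting weights $c_j$ are multiples of $\Lambda$, and light blocks have weight $r-1$. Complete $E$ with $N$ {\em filler} nodes of weight $2$ and $N$ of weight~$3$, where $N$ is large.

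{\em Heavy blocks.} These have weight $r$. We add them in three stages, always spreading mass evenly over the choices of fillers of each weight.
\begin{enumerate}
\item Raise the coverage of each special pair to $1$, using blocks made of that pair and fillers.
\item For each special node $j$, raise its coverage with every filler to $1$, using blocks made of $j$ and fillers. Two compositions suffice, one with more fillers of weight $2$ and one with more of weight $3$, since $(N,N)-O(1)$ is a positive combination of them. The mass used for $j$ is of order $N$.
\item Pairs of fillers now have coverage $O(1/N)$. Raise the pairs of unequal weights to $1$, using blocks with $r/5$ fillers of each weight. Pairs of equal weights then have coverage $1-5/r+O(1/N)$. Raise them to $1$ with blocks of fillers of a single weight. Each of these last two families has mass of order $N^2$.
\end{enumerate}
For each $a$ and each private node $j$, complete the second sum in \eqref{eq:design} by shares in the stage-2 blocks of $j$. Then complete it at the fillers by shares in the single-weight blocks. The amounts needed are $O(1)$ and $O(N)$, respectively. So for large $N$ we can keep $\sum_ax_a^*(B)\le p_B$ in every heavy block. All choices above can be made by finite search.

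\subsection{Proof of (i)}
On each home block or heavy block $B$, use a parity check of size $x_a^*(B)$ on $B\cup\{a\}$ for each $a$, and one of size $p_B-\sum_ax_a^*(B)$ on $B$. Use a parity check of size $1-\beta'_{ab}$ on $\omega_{ab}\cup\{a,b\}$.

For $\omega_0$, take a linear code for $\cN$ with parity-check matrix $(H_a)_{a\in G}$. Up to scale and an arbitrarily small error, $H_a$ has $R$ rows and $\alpha'_a$ columns. The repair equations are consequences of the parity checks. Hence there are matrices $L_a$ with $L_aH_a=I$ and $\operatorname{rank}L_aH_b\le\beta'_{ab}$. Store vectors $w_a$ for $a\in G$ and $z_j$ for $j\in\omega_0$, subject only to
\[\sum_aH_aw_a+\sum_{j\in\omega_0}z_j=0 .\]
Node $j$ is repaired by downloading all the other vectors. Node $a$ downloads the $L_az_j$ and the $L_aH_bw_b$.

By \eqref{eq:design}, every link carries at most $1$ in total, and the sizes are those of \eqref{eq:alloc}. For a disjoint union, run the two codes side by side on $\omega_0$.

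\subsection{Proof of (ii)}
Take a limit code for $\balpha$. By \eqref{eq:design} and \eqref{eq:alloc}, the bound \eqref{eq:bound} and the bound $H(O)\le\sum_a\alpha_a$ together allow a file of size exactly $M$. So both are tight, for every ordering. All nodes are full, $H(S_{ij})=1$ within $E$, the $W_a$ are independent, and Theorem~\ref{thm:layers} applies. For $i\in E$ it gives
\[\sum_{B\in\cB,\,B\ni i}(r-c(B))\tau(B)=(r-c_i)\alpha_i-\sum_{j\in E\setminus i}c_j=\sum_{\omega\in\Omega,\,\omega\ni i}p_\omega .\]
Taking $i$ to be a filler shows that the members of $\cB$ of weight $r-1$ are light blocks. Taking $i$ private shows that $\tau(\omega)=p_\omega$ for each $\omega\in\Omega$. The members of weight $r$ need not be the heavy blocks that we designed.

{\em Step 1: splitting the nodes of $G$.} By Theorem~\ref{thm:layers}(c) and Lemma~\ref{lem:common}, adjoin variables $W_{a,B}$ such that $W_{a,B}$ is a function of each $S_{ai}$, $i\in B$, and $I(W_a;Z_B,W_{G\setminus a}|W_{a,B})=0$. For $A\subseteq G$ and $\cX\subseteq\cB$, write $W_{A,\cX}$ and $Z_\cX$ for the corresponding tuples. The chain rule gives
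\[H(O|W_{G,B},Z_B)\ge\sum_aH(W_a|W_{a,B})=H(O|W_{G,B}).\]
The $Z_B$ are independent given $O$, so
\begin{equation}\label{eq:local}
I(Z_\cX;O|W_{G,\cX})=0 .
\end{equation}

The function $g_a(\cX)=H(W_{a,\cX})$ is submodular. By \eqref{eq:local} and the repair of $a$, we have $g_a(\cB)=\alpha_a$. Order $\cB$ arbitrarily. Let $x_a(B)$ be the entropy of $W_{a,B}$ given the earlier $W_{a,B'}$, and extend $x_a$ additively to families. Then $\nu_a=g_a-x_a$ is nonnegative and submodular, and $x_a(\cB)=\alpha_a$.

Let $\cB_i=\{B\in\cB:i\in B\}$, so that $g_a(\cB_i)\le H(S_{ai})\le1$. For light blocks put $y_a(\omega)=x_a(\omega)-x_a^*(\omega)$, and let $\gamma_a=\sum_{\omega\in\Omega} y_a(\omega)$. By \eqref{eq:design}, $\sum_ic_i=r\alpha_a-x_a^*(\Omega)$. Therefore
\begin{equation}\label{eq:gamma}
\gamma_a=\sum_{i\in E}c_i(1-x_a(\cB_i))\ge\sum_{i\in E}c_i\nu_a(\cB_i)\ge0 .
\end{equation}
For $F\subseteq E$, take $c_i$ copies of $\cB_i$ for each $i\in F$. Replace incomparable pairs by their union and intersection until a chain is left. Submodularity gives
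\[\sum_{t\ge0}\nu_a(\{B\in\cB:c(B\cap F)>t\})\le\gamma_a .\]

Let $\pi$ be the private node of $\omega_0$, and let $\cY=\cB\setminus\cB_\pi$. We take $F$ to be a light block $\omega$, the set of fillers, or $E\setminus\pi$. The family $\{\omega\}$, $\cB\setminus\Omega$, or $\cY$, respectively, then occurs for at least $\Lambda-1$ values of $t$. In the second case this is because the fillers in a set of weight $r$ have total weight congruent to $1$ modulo $\Lambda$ and different from~$1$. With $\delta_a=\gamma_a/(\Lambda-1)$ we obtain
\begin{equation}\label{eq:defect}
\nu_a(\{\omega\}),\quad\nu_a(\cB\setminus\Omega),\quad\nu_a(\cY),\quad1-x_a(\cB_\pi)\ \le\ \delta_a ,
\end{equation}
the last directly from \eqref{eq:gamma}. Put $\gamma=\sum_a\gamma_a$ and $\delta=\sum_a\delta_a$. The choice of $\Lambda$ gives $3|\Omega|^2\delta\le\gamma$.

{\em Step 2: the code left in $\omega_0$.} Condition on $W_E$ and on all $W_{a,B}$ with $B\ne\omega_0$. The result is a limit code on $G$, and it is linear if the original one is. Let $\hat\beta_{ab}$ be its message entropies. We measure the deviation from the design by
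\[\Delta=\sum_{\omega\in\Omega_0}\sum_a|y_a(\omega)|,\qquad\Theta=\sum_{\omega\text{ home}}\Big(\sum_ax_a(\omega)-p_\omega\Big)_+ .\]
In the new code, node $a$ has entropy at most $\alpha_a-g_a(\cB\setminus\{\omega_0\})\le x_a(\omega_0)$. By \eqref{eq:local}, \eqref{eq:defect} and $I(Z_{\omega_0};O)\le R$, the file has entropy at least
\begin{equation}\label{eq:file}
\sum_a\big(\alpha_a-g_a(\cB\setminus\{\omega_0\})\big)-R\ \ge\ M'-\Delta-|\Omega|\delta .
\end{equation}

To bound the messages, return to the unconditioned code and define
\[u_\cX(A)=I(W_A;Z_\cX|W_{G\setminus A})=\sum_{a\in A}g_a(\cX)-H(W_{A,\cX}|Z_\cX,W_{G\setminus A}).\]
Both $u_\cX(A)$ and the last entropy are subadditive in $\cX$. Also $u_\omega(A)\le p_\omega$, and
\begin{equation}\label{eq:u}
u_\omega(a)\ge\alpha_a-g_a(\cB\setminus\{\omega\})\ge x_a(\omega)-|\Omega|\delta_a .
\end{equation}
For $b\notin A$ put
\[\kappa_\cX=u_\cX(b)+u_\cX(A)-u_\cX(A\cup b)=I(W_b;W_A|Z_\cX,W_{G\setminus(A\cup b)})\ge0 .\]
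Partition $\cY$ into the single light blocks $\omega\ne\omega_0$ and the family $\cY\setminus\Omega$. By \eqref{eq:defect}, the values of $\nu_a$ on these parts add up to at most $(|\Omega|+1)\delta_a$. The two subadditivity properties then give $\kappa_\cY\ge\sum_{\omega\ne\omega_0}\kappa_\omega-(|\Omega|+1)\delta$.

By Theorem~\ref{thm:layers}(b), $W_{E\setminus\pi}$ consists of $Z_\cY$ and symbols independent of $(Z_\cY,O)$. Hence
\[H(S_{\pi b}|W_{-\{\pi,b\}})\ge H(W_b|W_{-\{\pi,b\}})\ge\alpha_b-g_b(\cY)\ge1-2\delta ,\]
so $I(S_{\pi b};W_{-\{\pi,b\}})\le2\delta$. Let $D=W_{-(A\cup\{b,\pi\})}$. Since $W_b$ is a function of $(D,S_{A\to b},S_{\pi b})$,
\[\kappa_\cY=I(W_b;W_A|D)\le I(W_b;S_{A\to b}|D)+2\delta\le\sum_{a\in A}\big(1-H(S_{ab}|W_{-\{a,\pi\}})\big)+2\delta .\]
By \eqref{eq:local}, $H(S_{ab}|W_{-\{a,\pi\}})\ge H(S_{ab}|W_{a,\cY})\ge\hat\beta_{ab}$. We conclude that
\begin{equation}\label{eq:links}
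\sum_{a\in A}(1-\hat\beta_{ab})\ge\sum_{\omega\ne\omega_0}\kappa_\omega-(|\Omega|+3)\delta .
\end{equation}

First take $A=\{a\}$ and keep only the term of $\omega_{ab}$. By \eqref{eq:u}, $\hat\beta_{ab}\le\beta'_{ab}+\Delta+\gamma$. Next take $A=\{1,\ldots,b-1\}$ and sum over $b$. The terms of a block $\omega$ add up to $\sum_au_\omega(a)-u_\omega(G)$. This is nonnegative and at least $\sum_ax_a(\omega)-p_\omega-|\Omega|\delta$. Hence $\sum_{a<b}(\beta'_{ab}-\hat\beta_{ab})\ge\Theta-\Delta-\gamma$. Together with \eqref{eq:file}, the new code satisfies
\begin{equation}\label{eq:es}
\varepsilon\le m^2(\Delta+\gamma),\qquad s\ge\Theta-\Delta-\gamma .
\end{equation}

{\em Step 3: the shares are close to the design.} Let $\lambda(\omega)=a$ for a home block of $a$, and $\lambda(\omega)=0$ on $\Omega_0$. Thus $\omega$ has $q-\lambda(\omega)$ pool nodes. At a pool node $j$, the light blocks alone supply the sum $1$ in \eqref{eq:design}. So $\sigma_{aj}=-\sum_{\omega\ni j}y_a(\omega)$ is nonnegative. Let $\sigma_a=\sum_j\sigma_{aj}$ and $\sigma=\sum_a\sigma_a$. Summing over $j$ gives $\sum_\omega\lambda(\omega)y_a(\omega)=q\gamma_a+\sigma_a$. Therefore
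\[q\gamma+\sigma\le\sum_{a,\omega}(2a\lambda(\omega)-a^2)\,y_a(\omega).\]
The blocks of $\Omega_0$ contribute at most $m^2\Delta$ to the right side. On home blocks write $2a\lambda-a^2=\lambda^2-(\lambda-a)^2$. Let $\mu$ be the sum of $x_a(\omega)$ over home blocks $\omega$ and nodes $a\ne\lambda(\omega)$. We get
\begin{equation}\label{eq:pin}
q\gamma+\sigma+\mu\le m^2(\Theta+\Delta).
\end{equation}

On home blocks, the positive parts of the $y_a(\omega)$ add up to at most $\mu+\Theta$, and the $y_a(\omega)$ themselves add up to at least $-\Delta$. So their absolute values add up to at most $2\mu+2\Theta+\Delta$. For each of the $q$ marked nodes $j$ of a block $\omega\in\Omega_0$,
\[y_a(\omega)=-\sigma_{aj}-\sum_{\omega'\ni j,\ \omega'\text{ home}}y_a(\omega').\]
A home block has at most one marked node, so $q\Delta\le\sigma+2\mu+2\Theta+\Delta$. With \eqref{eq:pin} and \eqref{eq:es},
\[q(\Delta+\gamma)\le4m^2(\Theta+\Delta)\le4m^2s+8m^2(\Delta+\gamma).\]
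By the choice of $q$, $\Delta+\gamma\le s/(m^2K)$. Now \eqref{eq:es} gives $K\varepsilon\le s$, and Theorem~\ref{thm:emulate} is proved.

\section{Feasible Region and Storage Cost}\label{sec:region}
\subsection{Insufficiency of linear codes}

\begin{theorem}\label{thm:linear}
For some $n$ and rational $M$, with $k=d=n-1$ and $\beta=1$, there is a feasible rational allocation that is not feasible with linear codes, even if the finite field may vary with the accuracy. For each finite field $\FF$, there are positive costs for which the minimum storage cost of $\FF$-linear codes in this system exceeds the true minimum.
\end{theorem}

\begin{IEEEproof}
We use the rank method of Haemers~\cite{Haemers} with a graph and its complement, as Lubetzky and Stav~\cite{LS} did for index coding. The network consists of two copies of the $1140$ three-element subsets of $\{1,\ldots,20\}$, all of size~$1$. Distinct subsets $X,Y$ have a link of capacity $1$ in the first copy if $|X\cap Y|=1$, and in the second copy if $|X\cap Y|\ne1$. All other capacities are zero, and $R=41$.

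The matrices $A_1=(|X\cap Y|)$ and $A_2=(|X\cap Y|-1)$ have rank at most $20$ and $21$ over every field. The kernel of $A_1$ over $\FF_2$ is a code for the first copy, and the kernel of $A_2$ over $\FF_3$ is a code for the second. So the allocation given by Theorem~\ref{thm:emulate} with $K=2280^2$ is feasible.

Now take a term, with scale $L$ symbols, of a linear limit code of excess $\varepsilon$. Select the first copy if the characteristic is odd, and the second copy otherwise. Set to zero the other copy, the messages on links of capacity zero, and all symbols of a node beyond the first $L$. The repair equations of the remaining code form a block matrix of rank at most $(41+\varepsilon+o(1))L$. It has $L\times L$ identity blocks on the diagonal, and zero blocks where there is no link.

Multiply its blocks by the entries of $A_2$ in odd characteristic, or of $A_1$ in characteristic~$2$. The result is an invertible diagonal matrix, and the rank grows by a factor of at most $21$. Thus $1140\le21(41+\varepsilon)$, and $\varepsilon>1$. Since $s<K$, Theorem~\ref{thm:emulate}(ii) rules out linear codes for the allocation.

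The region of $\FF$-linear codes is closed, convex and closed upwards. A nonnegative cost vector therefore separates the allocation strictly from it, and a small perturbation makes all costs positive.
\end{IEEEproof}

\subsection{Undecidability}

\begin{theorem}\label{thm:main}
No algorithm decides, given $n$ and rational $\balpha$ and $M$, whether $\balpha$ is feasible under exact repair with $k=d=n-1$ and $\beta=1$. This remains true under the promise that $\balpha$ is either feasible with linear codes over $\FF_5$ or not feasible at all.
\end{theorem}

To use Theorem~\ref{thm:emulate} we need networks with symmetric links in which no bandwidth can be left unused. We build them from Kharlampovich's finitely presented solvable group $\Gamma$ with undecidable word problem~\cite{Kh}. The use of approximate representations of such a group follows~\cite{KY} and~\cite{Slofstra}, and the device of sending one element to $-I$ follows~\cite{Slofstra}. The last step of our proof adapts Yashfe's use of Desargues' theorem~\cite{Yashfe}.

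\begin{lemma}\label{lem:complex}
From a word $w$ in $\Gamma$ one can compute a finite two-dimensional simplicial complex, with connected vertex links and every edge in a triangle, and a cycle $f_0=x_0y_0z_0$ that is not one of its triangles, such that the following hold. If $w=1$, then $f_0$ is null-homotopic. If $w\ne1$, then for every $\eta>0$ there are $D$ and matrices $\theta_{yx}=\theta_{xy}^{-1}\in GL_D(\FF_5)$ on the edges whose product is $I$ around each triangle and $-I$ around $f_0$, up to errors of rank at most $\eta D$.
\end{lemma}

\begin{IEEEproof}
Add free generators $t,u$ to $\Gamma$, and let $J=[u,[t,w]]$. Triangulate the presentation complex, and attach a triangulated annulus that joins the loop $J$ to a new cycle $f_0$. For every pair of edges $xy,xz$ now present, add a new vertex $v$ and triangles $xyv,xzv$. This preserves the fundamental group and gives the required links. If $w=1$, then $J=1$.

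Let $w\ne1$. Since $\Gamma$ is solvable, it has F\o lner sets $\Phi$. The generators act on $\Phi$ by permutations such that the relators fix, and $w$ moves, all but an arbitrarily small fraction of the points. Take a vector space with basis $(\phi,\xi)\in\Phi\times\{\pm1\}^\Phi$, and let these permutations act on $\phi$. Let $t$ multiply $(\phi,\xi)$ by $\xi_\phi$, and let $u$ flip the sign $\xi_\phi$. Then $twt^{-1}w^{-1}$ multiplies $(\phi,\xi)$ by $\xi_\phi\xi_{w^{-1}\phi}$. So $J$ acts as $-1$ wherever $w^{-1}\phi\ne\phi$.

Using a spanning tree, label the edges by words and substitute these matrices. Only a fixed number of conjugates of relators is needed for each triangle and for $f_0$, so the errors are as small as desired.
\end{IEEEproof}

On $\FF_5^8$ write $Q(v)=\langle v,v\rangle$ for the standard form, and call $v$ {\em regular} if $Q(v)\ne0$.

\begin{lemma}\label{lem:closure}
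Let $\mathcal V$ be a set of regular vectors of $\FF_5^8$ that is closed under nonzero scaling and contains every regular sum of two orthogonal members. If $\mathcal V$ contains all regular vectors of a hyperplane $z^\perp$ and one vector $a\notin z^\perp$, then it contains all regular vectors.
\end{lemma}

\begin{IEEEproof}
Scale so that $\langle a,z\rangle=1$. If $a$ is parallel to $z$, add to it some $y\in z^\perp$ with $Q(y)\notin\{0,-Q(a)\}$. So we may assume that $a$ and $z$ span a plane $\Pi$.

Let $b\notin\Pi$ be regular with $\langle b,z\rangle=1$, and choose $\lambda\notin\{0,Q(a),Q(b)\}$. The equations $\langle x,z\rangle=1$, $\langle x,a\rangle=Q(a)$, $\langle x,b\rangle=\lambda$ define an affine space of dimension~$5$. Its direction space has a radical of dimension at most $3$, so it contains a nondegenerate plane. Hence some solution has $Q(x)=\lambda$. Now $x-a$ and $b-x$ are regular vectors of $z^\perp$, orthogonal to $a$ and to $x$ respectively. Thus $x\in\mathcal V$, and then $b\in\mathcal V$.

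A regular $b\in\Pi$ is the sum of the orthogonal regular vectors $(b\pm u)/2\notin\Pi$, where $u\notin\Pi$ is chosen with $u\perp b$ and $Q(u)=Q(b)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
{\em The network.} Enlarge each triangle of the complex, and also $f_0$, by five new coordinates of its own. The resulting eight-element sets are called {\em charts}. Let $R$ be the total number of coordinates, vertices included. There is a {\em unit node} $(f,v)$ of size $1$ for each chart $f$ and each regular $v\in\FF_5^f$. There is also a hub $h$ of size $R$. The file size $M'$ is the number of unit nodes, so the redundancy is $R$.

Define the product of $(f,v)$ and $(f',v')$ to be $\sum_{x\in f\cap f'}v_xv'_x$, with one exception. If $f\cap f'=\{x_0,y_0\}$ and one of the charts is $f_0$, the term of $y_0$ changes sign. Orthogonal unit nodes have link capacity $0$, and all other links have capacity~$1$.

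A {\em frame} is a set of $R$ pairwise orthogonal unit nodes. Any set of orthogonal regular vectors in a chart extends to a frame: complete it to an orthogonal basis of the chart, and add one coordinate vector $e_x$ for each $x$ outside the chart.

{\em If $w\ne1$, the network is feasible over $\FF_5$.} By Lemma~\ref{lem:complex}, choose $g_{f,x}\in GL_D(\FF_5)$ such that $g_{f,y}g_{f,x}^{-1}$ equals $\theta_{yx}$ on each edge of each chart, except that it equals $-\theta_{y_0x_0}$ on the edge $x_0y_0$ of $f_0$. These equalities hold up to rank $\eta D$. For $a=(f,v)$ define maps between $\FF_5^D$ and $(\FF_5^D)^R$ by
\[\iota_a(\xi)=(v_xg_{f,x}\xi)_{x},\qquad\rho_a(z)=Q(v)^{-1}\sum_{x\in f}v_xg_{f,x}^{-1}z_x ,\]
where the coordinates of $\iota_a(\xi)$ outside $f$ are zero. Then $\rho_a\iota_a=I$, and $\rho_a\iota_b$ has rank $O(\eta D)$ when $a\perp b$. Let the unit nodes hold independent vectors, and let $W_h=\sum_a\iota_aW_a$. Node $a$ is repaired by $W_a=\rho_aW_h-\sum_{b\ne a}\rho_a\iota_bW_b$.

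{\em If $\varepsilon=0$, then $s=0$.} This part uses only Shannon inequalities. The unit nodes determine the hub, so they are independent with entropy~$1$. Put $X_a=S_{ha}$. Let $A$ be a set of pairwise orthogonal unit nodes, and let $D_A=W_{-(A\cup h)}$. Since $X_A$ and $D_A$ determine $W_A$, we have $H(X_A|D_A)=|A|$. So the variables of a frame are independent and determine $W_h$, and $I(W_h;D_A)\le R-|A|$.

Given the messages to $b$ from unit nodes, $X_b$ determines $W_b$, which has entropy~$1$. So $X_b$ is in turn a function of $W_b$ and those messages. If $b\perp A$, then $X_b$ is therefore a function of $D_A$ as well as of $W_h$. Hence
\begin{equation}\label{eq:perp}
H(X_{A^\perp})\le R-|A| .
\end{equation}
It follows that, for any frame, $X_b$ is a function of the $X_a$ in that frame with $a\not\perp b$. In particular, the variable $X_x$ of a coordinate vector $e_x$ does not depend on the chart, up to equivalence.

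We claim that
\begin{equation}\label{eq:span}
X_{a^\perp}\text{ and }X_b\text{ determine }W_h\qquad\text{if }a\not\perp b .
\end{equation}
By Lemma~\ref{lem:closure}, they determine all variables of the chart of $b$. These include some $X_x$ with $e_x\not\perp a$. By Lemma~\ref{lem:closure} again, they determine all variables of the chart of $a$. The remaining coordinate vectors lie in $a^\perp$, and \eqref{eq:span} follows.

Now $D_a$ determines $X_{a^\perp}$, and $(D_a,S_{ab})$ determines $X_b$. So $H(S_{ab})\ge H(W_h|D_a)\ge1$ for distinct $a\not\perp b$. Likewise $H(S_{ah})\ge H(W_h|D_a)\ge1$, and $H(S_{ha})=1$. Thus $s=0$.

The Shannon inequalities and the repair conditions define a rational polyhedral cone. On it, $\varepsilon$ and $s$ are convex and piecewise linear, and $s$ is bounded. Hence $s\le K_0\varepsilon$ on the cone for some integer $K_0$. This follows from Hoffman's error bound~\cite{Hoffman} if $\varepsilon$ vanishes somewhere, and from the positivity of its minimum otherwise. We can find $K_0$ by linear programming.

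Apply Theorem~\ref{thm:emulate} with $K=K_0+1$. If $w\ne1$, the allocation is feasible over $\FF_5$. If the allocation is feasible, then some limit code has $K\varepsilon\le s\le K_0\varepsilon$, so $\varepsilon=0$. It remains to exclude this when $w=1$.

{\em If $w=1$, no limit code has $\varepsilon=0$.} For an edge $xy$, let $X_{xy}$ be the variable of $e_x-e_y$. By \eqref{eq:perp} it is the same, up to equivalence, in all charts containing the edge, with one exception. On the edge $x_0y_0$, the chart $f_0$ gives a variable $X^+$ that is independent of $X_{x_0y_0}$, because the two nodes are orthogonal.

By \eqref{eq:perp} and \eqref{eq:span}, any two of $X_x,X_y,X_{xy}$ determine the third. In a chart with vertices $x,y,z$, the three edge vectors are orthogonal to $e_x+e_y+e_z$ and to the other $R-3$ coordinate vectors. So the three edge variables have joint entropy $2$, and any two determine the third. The same holds in $f_0$, with $X^+$.

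Take a triangle $x_0y_0z$ and copy $(X_z,X_{zx_0},X_{zy_0})$ over $(X_{x_0},X_{y_0},X_{x_0y_0})$. The copy $X_o$ of $X_z$ is independent of the code. An {\em $x$-point} is a variable $P_x$ such that any two of $X_o,X_x,P_x$ determine the third. Points $P_x,P_y$ are {\em linked} over $X_{xy}$ if $H(P_x,P_y,X_{xy})=2$. The copy supplies a linked pair on the edge $x_0y_0$. Links have two properties.

First, $P_x$ determines a linked $P_y$ up to equivalence. Indeed, $P_y$ is a function of both $(P_x,X_{xy})$ and $(X_o,X_y)$, and these pairs have mutual information~$1$.

Second, if $P_x,P_y$ are linked and $x,y,z$ are the vertices of a chart, then one can adjoin a $z$-point linked to both. Put $L_1=(P_x,X_{xz})$, $L_2=(P_y,X_{yz})$ and $L_3=(X_o,X_z)$. Each has entropy $2$, any two have entropy $3$, and all three have entropy~$4$. The AK lemma for $L_1,L_3$ with side information $L_2$ gives a variable $P_z$ of entropy $1$ that is a function of $L_1$ and of $L_3$. Since $I(L_1;L_3|L_2)=0$, it is a function of $L_2$ too. It is a $z$-point, because $L_1$ is independent of $X_o$ and also of $X_z$.

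So a point that is linked along one edge at $x$ can be linked along every edge at $x$, since the link of the vertex $x$ is connected. We can therefore transport the initial point along any path. By uniqueness, inserting a backtrack or the boundary of a triangle does not change the result. As $f_0$ is null-homotopic, finitely many extensions give points $P_{x_0},P_{z_0},P_{y_0}$ that are linked over $X_{x_0z_0}$, $X_{z_0y_0}$ and $X_{x_0y_0}$.

Apply the second property to $P_{x_0},P_{z_0}$ in the chart $f_0$. By uniqueness the new point is equivalent to $P_{y_0}$. So $P_{x_0}$ and $P_{y_0}$ are also linked over $X^+$. The independent variables $X^+$ and $X_{x_0y_0}$ are then both functions of $(P_{x_0},P_{y_0})$ and of $(X_{x_0},X_{y_0})$. These two pairs have mutual information $1$, a contradiction.

The allocation is thus feasible if and only if $w\ne1$, and the theorem follows.
\end{IEEEproof}

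\begin{corollary}
For $k=d=n-1$ and some $n$, there is a feasible rational allocation that no single code attains with $\eta=0$. For some $n$, there is also an infeasible rational allocation that satisfies every constraint derivable from Shannon inequalities.
\end{corollary}

\begin{IEEEproof}
The words $w=1$ can be enumerated. So can the rational instances attained by a code, since attainment amounts to comparing rational powers of alphabet sizes. If every feasible instance were attained, the word problem would be decidable. The Shannon constraints form a finite linear program, so they cannot characterize feasibility either.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
Under functional repair, the storage allocation problem of~\cite{YSS} is a linear program. Under exact repair its feasible region has no decidable description valid for all $n$, even when $k=d=n-1$ and all links have the same bandwidth. Linear codes do not reach the whole region, and some of its rational points are reached only in the limit of growing alphabets.

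Our reduction needs an unbounded number of nodes and of node sizes. It says nothing about a fixed number of node types, such as the two types of~\cite{YSS}. It also concerns the feasibility of a given allocation. We have not shown that comparing the minimum cost with a threshold is undecidable when the node sizes are unrestricted. Finding the smallest system in which layered codes fail to minimize the storage cost is another open problem.

\end{document}
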